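\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage[skip=6pt, indent=0pt]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\Dfam}{\mathfrak{D}}
\newcommand{\T}{\mathcal{T}}

\title{\large A Short Convergence Proof for the Scaled Gap-Function Method\\
for Variational and Mixed Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Alshahrani's theorem on the global and R-linear convergence of the scaled gap-function method for strongly monotone variational inequalities. The proof is built on one two-sided estimate for the loss incurred when the maximizer that defines the gap at one point is reused at another. This estimate replaces the separate appeals to projection theory, to differentiability of the gap, and to upper bounds on the gap in terms of the residual. It also shows that the gap itself contracts along the step. We recover the theorem with its original constants, together with its versions for mixed problems and variable metrics. For the line search method the same argument gives an R-linear rate for every regularization parameter.
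\end{abstract}

\textbf{Keywords}: variational inequality; regularized gap function; non-monotone line search; variable metric; linear convergence.

\textbf{AMS Subject Classification}: 47J20; 65K15; 90C33.

\section{Introduction}\label{sec:intro}

Consider an operator $F\colon K\to\R^n$ on a nonempty closed convex set $K\subseteq\R^n$, and a proper, convex, lower semicontinuous function $\varphi\colon K\to\R\cup\{+\infty\}$. A point $x^*\in K$ with $\varphi(x^*)<\infty$ solves the \emph{mixed variational inequality} if
\begin{equation}\tag{MVI}\label{eq:mvi}
  \inner{F(x^*)}{z-x^*}+\varphi(z)-\varphi(x^*)\ge0\qquad\forall\,z\in K.
\end{equation}
The case $\varphi=0$ is the \emph{variational inequality} (VI).

When $F$ is strongly monotone and Lipschitz, the projection iteration for VI converges if its step $\alpha$ is small. A line search on a gap function removes the need to know how small. Alshahrani~\cite{Alshahrani} recently combined Fukushima's regularized gap $g$~\cite{Fukushima} with the scaled projection and the modified non-monotone line search of Ansari et al.~\cite{Ansari}. The main result for this \emph{scaled gap-function method} (SGFM) is convergence for every $\alpha>0$, with an explicit R-linear rate for the iterates and the gap when $\alpha$ is small~\cite[Theorems~5.5 and~5.7]{Alshahrani}. With a fixed relaxation step, the rate extends to variable metrics and mixed problems~\cite[Theorems~5.13 and~5.15]{Alshahrani}.

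That proof, the only one we know, has several separate components. It imports Fukushima's differentiability and descent theorems, a global error bound, and nonexpansiveness of projections and resolvents. Convergence comes from summing squared residuals, and the rate from a contraction. The gap is then controlled indirectly, through the residual and uniform bounds on $F$ and $\partial\varphi$ along the iterates.

We work with the gap directly. For VI, write $g(x)=\max_{z\in K}\Phi(x,z)$ and let $y(x)$ be the maximizer. In the scaled norm $|\cdot|$, with the constant $q$ of Section~\ref{sec:prelim}, a three-line argument gives
\[
  \tfrac12|y(x')-y(x)|^2\ \le\ g(x')-\Phi(x',y(x))\ \le\ \tfrac{q^2}{2}|x'-x|^2 .
\]
The outer terms say that $y$ is $q$-Lipschitz. The middle term is of second order, so $g$ has the same gradient at $x$ as the explicit function $\Phi(\cdot,y(x))$. Evaluating that function on the segment from $x$ to $y(x)$ gives
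\begin{equation}\label{eq:intro}
  g\big((1-\lambda)x+\lambda y(x)\big)\le(1-\lambda+\lambda q^2)\,g(x),\qquad 0\le\lambda\le1 .
\end{equation}

The ingredients come from three bodies of earlier work. The first is convex analysis. The two-sided estimate combines the standard bounds for a convex function with nonexpansive gradient~\cite{Moreau,BC} with the classical Lipschitz estimate for the forward step~\cite[Chapter~12]{FP}. We prove it directly.

The second is gap-function descent. The gradient formula is due to Fukushima~\cite{Fukushima}, and descent methods for mixed problems to Patriksson~\cite{Patriksson}. Zhu and Marcotte~\cite{ZM} keep the term $-g(x)$ in the directional derivative, as we do, in order to treat merely monotone operators; see also~\cite{PPP}. Error bounds for the regularized gap under strong monotonicity are known~\cite{HN,NT}, as are linear rates for descent on the D-gap~\cite{LMY}. We are not aware of an earlier statement of~\eqref{eq:intro}.

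The third is the analysis of line searches and metrics. Our backtracking argument is the usual one, also used in~\cite{Alshahrani}, where it defines the constant $\lambda_{\min}$ in the rate. Pairing a non-monotone decrease with a bound on one-step growth is an idea of Zhang and Hager~\cite{ZH}, followed in~\cite[Theorem~4.1]{Ansari}. Summable changes of metric are handled as in~\cite{CV,Alshahrani}.

The contributions are these.
\begin{enumerate}[leftmargin=2em]
  \item A proof of the global convergence and rate theorems of~\cite{Alshahrani}, with the same constants, that quotes no result on gap functions, projections, or error bounds (Theorems~\ref{thm:global} and~\ref{thm:rate}). Global convergence comes with an R-linear rate for every $\alpha>0$.
  \item A single proof of the variable-metric and mixed versions, which needs no bound on $\partial\varphi$ (Theorem~\ref{thm:mixed}).
\end{enumerate}
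The separate result of~\cite{Alshahrani} on general equilibrium problems is not considered here.

Section~\ref{sec:prelim} sets up the scaled norm and the gap, and Section~\ref{sec:estimate} proves the two-sided estimate. The algorithm is recalled in Section~\ref{sec:algorithm} and analysed in Section~\ref{sec:convergence}. Section~\ref{sec:conclusion} contains closing comments.

\section{Preliminaries}\label{sec:prelim}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm. In the whole paper there are constants $0<m\le L$ with
\[
  \inner{F(x')-F(x)}{x'-x}\ge m\norm{x'-x}^2,\qquad \norm{F(x')-F(x)}\le L\norm{x'-x}\qquad\forall\,x,x'\in K .
\]

\subsection{Scaling}

Given $\mu\ge1$, let $\Dfam_\mu$ consist of the symmetric matrices with spectrum in $[1/\mu,\mu]$. Fix $\Dm\in\Dfam_\mu$ and $\alpha>0$. We absorb both into the inner product $(u,v)=\alpha^{-1}\inner{u}{\Dm^{-1}v}$, whose norm $|\cdot|$ satisfies
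\begin{equation}\label{eq:norms}
  \tfrac{\alpha}{\mu}|u|^2\le\norm{u}^2\le\alpha\mu|u|^2 .
\end{equation}
Set
\[
  B(x)=x-\alpha\Dm F(x),\qquad q=\sqrt{1-\tfrac{2\alpha m}{\mu}+\alpha^2\mu^2L^2},\qquad c=\min\big\{1,\tfrac{\alpha m}{\mu}\big\}.
\]
With $h=x'-x$ and $\Delta=F(x')-F(x)$, the hypotheses on $F$ and~\eqref{eq:norms} give
\begin{equation}\label{eq:B}
  |B(x')-B(x)|^2=|h|^2-2\inner{\Delta}{h}+\alpha\inner{\Delta}{\Dm\Delta}\le q^2|h|^2 .
\end{equation}
We have $q<1$ exactly when $\alpha<2m/(\mu^3L^2)$. This is assumed only where stated.

\subsection{The gap function}

For $x,z\in K$ define
\begin{equation}\label{eq:Phi}
\begin{aligned}
  \Phi(x,z)&=\inner{F(x)}{x-z}-\tfrac12|x-z|^2-\varphi(z)\\
  &=(B(x),z)+\big[\inner{F(x)}{x}-\tfrac12|x|^2\big]-\big[\tfrac12|z|^2+\varphi(z)\big].
\end{aligned}
\end{equation}
The function $\Phi(x,\cdot)$ is proper, upper semicontinuous, and strongly concave, so it has a unique maximizer $y(x)$ on $K$. The search direction and the \emph{regularized gap} are
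\[
  d(x)=y(x)-x,\qquad g(x)=\varphi(x)+\Phi(x,y(x)).
\]
These are the objects $d$ and $g_\alpha$ (or $g_\alpha^{\mathrm{MVI}}$) of~\cite{Alshahrani}. When $\varphi=0$, the second line of~\eqref{eq:Phi} identifies $y(x)$ as the projection of $x-\alpha\Dm F(x)$ onto $K$ in the metric $\Dm^{-1}$.

\begin{proposition}[Elementary properties]\label{prop:basic}
Let $x\in K$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
  \item $\Phi(x,z)+\tfrac12|z-y(x)|^2\le\Phi(x,y(x))$ for all $z\in K$. In particular, $g(x)\ge\tfrac12|d(x)|^2$.
  \item $x$ solves \eqref{eq:mvi} if and only if $y(x)=x$.
  \item If $\varphi=0$ and $x^*$ is a solution, then $g(x)\ge\tfrac{c^2}{2}|x-x^*|^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Put $y=y(x)$. For $0<t<1$, maximality and strong concavity give
\[
  \Phi(x,y)\ge\Phi(x,y+t(z-y))\ge(1-t)\Phi(x,y)+t\Phi(x,z)+\tfrac12t(1-t)|z-y|^2 .
\]
Subtract $(1-t)\Phi(x,y)$, divide by $t$, and let $t\downarrow0$. For the second claim take $z=x$.

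(ii) If $x$ is a solution, then $\Phi(x,z)\le-\varphi(x)=\Phi(x,x)$ for all $z\in K$. If $y(x)=x$, the first inequality in (i) is \eqref{eq:mvi} at $x$.

(iii) With $e=x-x^*$ we have $\inner{F(x)}{e}\ge\inner{F(x^*)}{e}+m\norm{e}^2\ge c|e|^2$. Since $x-ce\in K$,
\[
  g(x)\ge\Phi(x,x-ce)=c\inner{F(x)}{e}-\tfrac{c^2}{2}|e|^2\ge\tfrac{c^2}{2}|e|^2 .\qedhere
\]
\end{proof}

\section{A two-sided estimate and the relaxed step}\label{sec:estimate}

No derivative of $F$ is used in this section.

\begin{lemma}[Reusing a maximizer]\label{lem:key}
Let $x,x'\in K$, $y=y(x)$, and $y'=y(x')$. Then
\begin{equation}\label{eq:key}
  \tfrac12|y'-y|^2\ \le\ \Phi(x',y')-\Phi(x',y)\ \le\ \tfrac{q^2}{2}|x'-x|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:basic}(i), both $E'=\Phi(x',y')-\Phi(x',y)$ and $E=\Phi(x,y)-\Phi(x,y')$ are at least $\tfrac12|y'-y|^2$. The bracketed terms of~\eqref{eq:Phi} cancel in their sum, so by~\eqref{eq:B}
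\[
  E'+E=\big(B(x')-B(x),\,y'-y\big)\le\tfrac{q^2}{2}|x'-x|^2+\tfrac12|y'-y|^2\le\tfrac{q^2}{2}|x'-x|^2+E .\qedhere
\]
\end{proof}

Thus $y\colon K\to K$ is $q$-Lipschitz in $|\cdot|$. Taking $\alpha$ small, Banach's theorem and Proposition~\ref{prop:basic}(ii) show that \eqref{eq:mvi} has exactly one solution $x^*$. The problem involves neither $\alpha$ nor $\Dm$, so $y(x^*)=x^*$ for every choice of them. The triangle inequality now gives
\begin{equation}\label{eq:dist}
  |x+\lambda d(x)-x^*|\le(1-\lambda+\lambda q)\,|x-x^*|\qquad(x\in K,\ 0\le\lambda\le1).
\end{equation}
The gap obeys the same bound with $q^2$ in place of $q$.

\begin{lemma}[The gap along the step]\label{lem:step}
Let $x\in K$ with $\varphi(x)<\infty$, and put $d=d(x)$ and $r=\tfrac12|d|^2$. For $0\le\lambda\le1$,
\begin{align}
  g(x+\lambda d)&\le(1-\lambda)g(x)+\lambda(1-\lambda)\big(r-m\norm{d}^2\big)+\lambda^2q^2r\label{eq:fine}\\
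  &\le(1-\lambda+\lambda q^2)\,g(x).\label{eq:gap}
\end{align}
\end{lemma}
\begin{proof}
Let $y=y(x)$ and $x'=x+\lambda d$, so that $x'-y=-(1-\lambda)d$. The upper bound in~\eqref{eq:key} reads
\[
  g(x')\le-(1-\lambda)\inner{F(x')}{d}+\varphi(x')-\varphi(y)-(1-\lambda)^2r+\lambda^2q^2r .
\]
Strong monotonicity gives $\inner{F(x')}{d}\ge\inner{F(x)}{d}+\lambda m\norm{d}^2$, and convexity gives $\varphi(x')-\varphi(y)\le(1-\lambda)(\varphi(x)-\varphi(y))$. Since $-\inner{F(x)}{d}+\varphi(x)-\varphi(y)=g(x)+r$, we obtain
\[
  g(x')\le(1-\lambda)\big(g(x)+r-\lambda m\norm{d}^2\big)-(1-\lambda)^2r+\lambda^2q^2r ,
\]
which is~\eqref{eq:fine}. For~\eqref{eq:gap}, use $r-m\norm{d}^2\le(1-2\alpha m/\mu)r\le q^2r$ and then $r\le g(x)$.
\end{proof}

\section{The scaled gap-function algorithm}\label{sec:algorithm}

The line search is analysed in the setting of~\cite[Section~5]{Alshahrani}.

\begin{assumption}\label{as:smooth}
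The parameters $\alpha>0$ and $\Dm\in\Dfam_\mu$ are fixed, $\varphi=0$, and $F$ is differentiable on $K$ with locally Lipschitz Jacobian $\nabla F$.
\end{assumption}

Under this assumption, \eqref{eq:key} gives $g(x')=\Phi(x',y(x))+O(|x'-x|^2)$. Hence $g$ is differentiable on $K$, and its gradient at $x$ is that of $\Phi(\cdot,y(x))$:
\begin{equation}\label{eq:grad}
  \nabla g(x)=F(x)-\nabla F(x)^\top d(x)+\alpha^{-1}\Dm^{-1}d(x).
\end{equation}

\begin{algo}[SGFM for VI~\cite{Alshahrani}]\label{alg}
Choose $x_0\in K$, $\delta_1,\sigma\in(0,1)$, $\delta_2>0$, $\lambda_{\max}\in(0,1]$, and weights $0\le\eta_k\le\eta_{\max}<1$. Put $\T_0=g(x_0)$. For $k=0,1,\dots$:
\begin{enumerate}[leftmargin=2em]
  \item Compute $d_k=d(x_k)$, and stop if $d_k=0$. Otherwise put $p_k=-\inner{\nabla g(x_k)}{d_k}$.
  \item Let $\lambda_k$ be the first of the numbers $\lambda=\sigma^j\min\{p_k/\norm{d_k}^2,\lambda_{\max}\}$, $j=0,1,\dots$, for which
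  \begin{equation}\label{eq:test}
    g(x_k+\lambda d_k)\le\T_k-\delta_1\lambda p_k-\delta_2\lambda^2\norm{d_k}^2 .
  \end{equation}
  \item Put $x_{k+1}=x_k+\lambda_kd_k$ and $\T_{k+1}=\eta_{k+1}\T_k+(1-\eta_{k+1})g(x_{k+1})$.
\end{enumerate}
\end{algo}

If the algorithm stops, then $x_k=x^*$, and the estimates below apply up to that index.

\section{Convergence analysis}\label{sec:convergence}

Assumption~\ref{as:smooth} is in force until Section~\ref{ss:mixed}. The set $\mathcal L_0=\{x\in K:g(x)\le\T_0\}$ is bounded by Proposition~\ref{prop:basic}(iii). Since $y$ is Lipschitz, $\mathcal C_0=\operatorname{conv}(\mathcal L_0\cup y(\mathcal L_0))$ has compact closure in $K$, and the right side of~\eqref{eq:grad} is locally Lipschitz. Therefore $\nabla g$ is Lipschitz on $\mathcal C_0$. Let $L_g$ be any Euclidean Lipschitz constant for it there, and define, exactly as in~\cite{Alshahrani},
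\[
  \bar\lambda=\frac{(1-\delta_1)m}{L_g/2+\delta_2},\qquad\lambda_{\min}=\min\{m,\lambda_{\max},\sigma\bar\lambda\}.
\]

\begin{lemma}[Slope and step length]\label{lem:ls}
Algorithm~\ref{alg} is well defined, and
\[
  g(x_k)\le\T_k\le\T_0,\qquad p_k\ge\max\{m\norm{d_k}^2,\ c\,g(x_k)\},\qquad\lambda_{\min}\le\lambda_k\le1 .
\]
\end{lemma}
\begin{proof}
Suppose that $x_k\in K$ and $g(x_k)\le\T_k\le\T_0$, as is true for $k=0$. The two sides of~\eqref{eq:fine} agree at $\lambda=0$. Comparing their right derivatives there, with $r_k=\tfrac12|d_k|^2$, gives
\begin{equation}\label{eq:slope}
  p_k\ge\big(g(x_k)-r_k\big)+m\norm{d_k}^2 .
\end{equation}
Both bounds on $p_k$ follow, because $g(x_k)\ge r_k$, $m\norm{d_k}^2\ge cr_k$, and $c\le1$.

The segment from $x_k$ to $y(x_k)$ lies in $\mathcal C_0$. Integrating $\nabla g$ along it, we find for $0<\lambda\le\min\{1,\bar\lambda\}$ that
\[
  g(x_k+\lambda d_k)\le g(x_k)-\lambda p_k+\tfrac{L_g}{2}\lambda^2\norm{d_k}^2\le\T_k-\delta_1\lambda p_k-\delta_2\lambda^2\norm{d_k}^2 ,
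\]
where the last step uses $p_k\ge m\norm{d_k}^2$. So only trials larger than $\bar\lambda$ can be rejected. The first trial lies in $[\min\{m,\lambda_{\max}\},1]$, whence $\lambda_{\min}\le\lambda_k\le1$ and $x_{k+1}\in K$. Finally, \eqref{eq:test} gives $g(x_{k+1})\le\T_k$, and the average $\T_{k+1}$ lies between these two numbers. This completes the induction.
\end{proof}

The next two theorems contain Theorems~5.5 and~5.7 of~\cite{Alshahrani}, respectively.

\begin{theorem}[Global convergence]\label{thm:global}
Let Assumption~\ref{as:smooth} hold, with any $\alpha>0$, and put
\[
  b=\frac{\delta_1\lambda_{\min}c}{\max\{1,q^2\}},\qquad\rho=\frac{1+\eta_{\max}b}{1+b}<1 .
\]
The iterates of Algorithm~\ref{alg} satisfy
\[
  \frac{1}{2\alpha\mu}\max\big\{\norm{d_k}^2,\ c^2\norm{x_k-x^*}^2\big\}\le g(x_k)\le\rho^kg(x_0).
\]
In particular, $\sum_k\norm{d_k}^2<\infty$, $g(x_k)\to0$, and $x_k\to x^*$.
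\end{theorem}
\begin{proof}
By~\eqref{eq:gap}, $g(x_{k+1})\le\max\{1,q^2\}\,g(x_k)$. Hence \eqref{eq:test} and Lemma~\ref{lem:ls} give
\[
  g(x_{k+1})\le\T_k-\delta_1\lambda_{\min}c\,g(x_k)\le\T_k-b\,g(x_{k+1}).
\]
So $g(x_{k+1})\le\T_k/(1+b)$, and averaging with $\T_k$ yields $\T_{k+1}\le\rho\T_k$. Thus $g(x_k)\le\T_k\le\rho^kg(x_0)$. The lower bound is Proposition~\ref{prop:basic}(i) and~(iii), combined with~\eqref{eq:norms}.
\end{proof}

\begin{theorem}[R-linear rate with ratio $\theta$]\label{thm:rate}
Let Assumption~\ref{as:smooth} hold with $\alpha<2m/(\mu^3L^2)$, and put $\theta=1-\lambda_{\min}(1-q)<1$. The iterates of Algorithm~\ref{alg} satisfy
\[
  \norm{x_k-x^*}\le\mu\,\theta^k\norm{x_0-x^*},\qquad g(x_k)\le\theta^kg(x_0).
\]
\end{theorem}
\begin{proof}
Since $q<1$ and $\lambda_k\ge\lambda_{\min}$, the factors in~\eqref{eq:dist} and~\eqref{eq:gap} at $\lambda=\lambda_k$ are at most $\theta$. Iterate both inequalities. Returning to the Euclidean norm by~\eqref{eq:norms} costs the factor $\mu$.
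\end{proof}

\begin{remark}
It is observed in~\cite[Remark~5.8]{Alshahrani} that a decrease of order $\norm{d_k}^2$ does not by itself give a linear rate, because $g$ need not be $O(\norm{d}^2)$ near a boundary solution. The excess is the term $g(x_k)-r_k$ in~\eqref{eq:slope}, which the usual descent inequality discards. Keeping it makes every upper bound on the gap in terms of the residual unnecessary.
\end{remark}

\subsection{Variable metrics and mixed variational inequalities}\label{ss:mixed}

We now drop Assumption~\ref{as:smooth} and allow a general $\varphi$. As in~\cite[Theorems~5.13 and~5.15]{Alshahrani}, a fixed relaxation replaces the line search. A subscript $k$ on $|\cdot|$, $\Phi$, $y$, or $g$ means that the object is built from the matrix $\Dm_k\in\Dfam_\mu$.

\begin{theorem}[Fixed relaxation]\label{thm:mixed}
Let $0<\alpha<2m/(\mu^3L^2)$ and $\lambda\in(0,1]$, and suppose that the spectral norms $\epsilon_k=\norm{\Dm_{k+1}^{-1}-\Dm_k^{-1}}$ are summable. Put $\theta=1-\lambda(1-q)$ and $M=\exp(\mu\sum_k\epsilon_k)$. Starting from $x_0\in K$, let $d_k=y_k(x_k)-x_k$ and $x_{k+1}=x_k+\lambda d_k$.
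\begin{enumerate}[label=(\roman*),leftmargin=2em]
  \item For all $k$, $\norm{x_k-x^*}\le\mu\sqrt M\,\theta^k\norm{x_0-x^*}$ and $\norm{d_k}\le2\mu\norm{x_k-x^*}$.
  \item If $\varphi(x_j)<\infty$ for some $j$, then $g_k(x_k)\le M\theta^{k-j}g_j(x_j)$ for all $k\ge j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\omega_k=1+\mu\epsilon_k$, so that $\prod_k\omega_k\le M$. The squares $|u|_k^2$ and $|u|_{k+1}^2$ differ by at most $\epsilon_k\norm{u}^2/\alpha$. By~\eqref{eq:norms}, each is at most $\omega_k$ times the other.

(i) By~\eqref{eq:dist}, $|x_{k+1}-x^*|_{k+1}\le\sqrt{\omega_k}\,\theta\,|x_k-x^*|_k$. Also $|d_k|_k\le(1+q)|x_k-x^*|_k$, because $y_k$ is $q$-Lipschitz and fixes $x^*$. Iterate the first bound and apply~\eqref{eq:norms} to both.

(ii) Let $x,z\in K$ be points where $\varphi$ is finite, and put $z'=x+(z-x)/\omega_k\in K$. Convexity of $\varphi$ gives
\[
  \omega_k\big(\varphi(x)+\Phi_k(x,z')\big)\ge\inner{F(x)}{x-z}+\varphi(x)-\varphi(z)-\tfrac{1}{2\omega_k}|x-z|_k^2\ge\varphi(x)+\Phi_{k+1}(x,z).
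\]
Maximizing over $z$ shows that $g_{k+1}\le\omega_kg_k$. With~\eqref{eq:gap} this gives $g_{k+1}(x_{k+1})\le\omega_k\theta\,g_k(x_k)$ for $k\ge j$, and we iterate.
\end{proof}

\begin{remark}
A fixed metric is the case $M=1$. The hypothesis of (ii) is necessary for the gap to tend to zero, since $g=+\infty$ wherever $\varphi=+\infty$. The comparison in its proof, with $\mu^2$ in place of $\omega_k$, also bounds the gap of any fixed $\Dm\in\Dfam_\mu$ by $\mu^2g_k$. So the ratio $\theta$ does not depend on the metric in which the gap is measured.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The estimate~\eqref{eq:key} supplies the Lipschitz constant of the step map, the gradient of the gap, and the behaviour of the gap along the step. Together with ordinary backtracking, it proves the convergence theorems of~\cite{Alshahrani} for variational and mixed variational inequalities. For the line search method, the restriction $\alpha<2m/(\mu^3L^2)$ serves only to obtain the particular ratio $\theta$. We have not analysed the non-monotone line search under a changing metric, where the reference value would average different gap functions.

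\end{document}
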